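\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Hd}{\mathcal{H}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{Phase Retrieval with a random background: the exact uniqueness thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A known background can remove the ambiguities of Fourier phase retrieval. Yuan and Wang proved that a real sample of length $n$, followed by $k$ known Gaussian entries and $p$ zeros, is determined by its power spectrum with probability 1 if $k\ge\max(3n-2-p,n)$. We prove that for an arbitrary fixed sample the sharp condition is $k\ge\max(n-p,1)$. More generally, for $0\le s\le n-1$, one background serves all members of an arbitrary $s$-dimensional family if and only if $k\ge\max(n+2s-p,s+1)$. The earlier bound is the endpoint $s=n-1$, and below it we find the exact dimension of the set of ambiguous samples. Without zero padding we give a necessary and sufficient condition for real and complex samples on any support in any dimension. It holds whenever the background has more pixels than the sample. For a $d$-dimensional cube this lowers the known sufficient ratio of background pixels to sample pixels from about $2^d+1$ to $1$, which is optimal.\\
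\textbf{keywords}: phase retrieval, uniqueness, background information, sharp threshold
\end{abstract}

\section{Introduction}
Phase retrieval asks for a signal when only the modulus of its Fourier transform has been recorded, as happens in crystallography and coherent diffraction imaging. Its discrete form is
\begin{equation}\label{pr}
\mathbf{Find}\ z\qquad\mathrm{s.t.}\quad |F_i^*z|^2=b_i,\quad i=0,\dots,m-1,
\end{equation}
where $F_i=(e^{2\pi jil/m})_l$ and $j=\sqrt{-1}$. A global phase, a shift and a conjugate reflection all preserve $b$. In one dimension there are usually many further solutions \cite{BP}.

In dimension $d\ge2$, almost every finitely supported signal is determined up to these trivial changes by its full autocorrelation \cite{Hayes}. Miao, Sayre and Chapman \cite{MSC} argued by counting equations that two measurements per unknown pixel should be enough. This is a factor $2^{1/d}$ along each axis.

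Additional information helps in several ways. Almost every one-dimensional signal is determined by its full autocorrelation and one endpoint \cite{XYC,BP}. An added impulse that dominates the $\ell_1$ norm of the signal gives uniqueness through the minimum phase property \cite{HES}. Random illumination gives almost sure uniqueness for a fixed image under suitable constraints \cite{Fan}. Minimal and generic measurement numbers are known for affine measurements without Fourier structure \cite{GSWX}.

Yuan and Wang \cite{YW} placed a known Gaussian background of length $k$ next to a real sample of length $n$ and took $m=n+k+p$ measurements. Their main theorem, with its two parity cases combined, gives uniqueness with probability 1 when
\begin{equation}\label{old}
k\ge\max(3n-2-p,\ n).
\end{equation}
They asked whether less background would do. Yuan, Yang, Leng and Wang \cite{YYLW} later gave the $d$-dimensional condition
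\begin{equation}\label{oldd}
\prod_i(n_i+k_i)\ge2\prod_in_i+\prod_i(2n_i-1)
\end{equation}
and pointed out the remaining gap to the factor $2^{1/d}$. Both papers use only those autocorrelation equations that are linear in the sample. On the negative side, Novikov and Xu \cite{NX} constructed ambiguous samples for backgrounds that lie close to the sample.

This paper uses the quadratic equations as well. Its main results are the following.
\begin{itemize}
\item Every fixed real sample is the unique solution with probability 1 if and only if $k\ge\max(n-p,1)$. For $0\le s\le n-1$, the same holds simultaneously on every prescribed family of dimension $s$ if and only if
\begin{equation}\label{new}
k\ge\max(n+2s-p,\ s+1).
\end{equation}
\item Let the sample be real or complex, occupy any subset of a $d$-dimensional grid, and let the background fill the rest. A rank condition decides whether every fixed sample is unique with probability 1. It holds when the background has more pixels than the sample, so \eqref{oldd} can be replaced by $\prod(n_i+k_i)>2\prod n_i$.
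\item For complex rectangular samples with $1\le k_i<n_i$, simultaneous uniqueness holds on all families of integer dimension $s$ if and only if
$s<\min\{\prod(n_i+k_i)-2\prod n_i,\ \prod(k_i+1)-2\}$.
\end{itemize}

The order of quantifiers matters. The sample or family is chosen before the background is drawn. It need not be generic or small, and competing solutions range over all samples. The linear argument in \cite{YW} treats all samples at once. We show that for this stronger conclusion \eqref{old} cannot be weakened with a Gaussian background.

Section 2 proves the uniqueness theorems. Section 3 applies them to the projected gradient method, Section 4 gives examples, and Section 5 concludes.

\section{Phase retrieval with background information}
Let $x\in\R^n$ be the sample, $y\in\R^k$ the background, $z=(x;y)$ and $m=n+k+p$ with $p\ge0$. Indices start at $0$. Given $y$ and $b_i=|F_i^*z|^2$, the problem is
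\begin{equation}\label{model}
\mathbf{Find}\ u\in\R^{n+k}\qquad\mathrm{s.t.}\quad|F_i^*u|^2=b_i\ \ (0\le i<m),\qquad u_{n+l}=y_l\ \ (0\le l<k).
\end{equation}
We call $x$ \emph{ambiguous} for $y$ if \eqref{model} has a solution other than $z$. The set of ambiguous samples is $A(y)$. A \emph{Gaussian} background has independent $\mathcal N(\mu,\sigma^2)$ real coordinates, $\sigma>0$. The probability 1 statements below hold equally for any law with a density. Dimensions are real unless marked otherwise, and $\Hd^c$ is $c$-dimensional Hausdorff measure.

\subsection{One-dimensional samples}
\begin{theorem}\label{main}
Let $y$ be Gaussian and put $c=\min\{k,\ \lfloor m/2\rfloor-n+1\}$.
\begin{itemize}
\item[(a)] If $c\ge1$ and $X\subset\R^n$ satisfies $\Hd^c(X)=0$, then $X\cap A(y)=\emptyset$ with probability 1.
\item[(b)] If $1\le c\le n-1$, then $\dim A(y)=n-c$ with probability 1, and some $c$-dimensional affine subspace meets $A(y)$ with positive probability.
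\item[(c)] If $c\le0$, then for every $y$ almost every $x$ is ambiguous.
\end{itemize}
Consequently, for an integer $0\le s\le n-1$, condition \eqref{new} holds if and only if every set of Hausdorff dimension at most $s$ misses $A(y)$ with probability 1.
\end{theorem}

Condition \eqref{old} says $c\ge n$, and then $A(y)$ is almost surely empty by \cite{YW}. Thus all values of $(n,k,p)$ are covered. In (a), $X$ may be a single sample, the set of all samples with fewer than $c$ nonzero coefficients in a fixed basis, or the range of a Lipschitz model with fewer than $c$ parameters.

Before the proof we prepare two general lemmas. We use the following standard facts on semialgebraic sets \cite[Chapters 2--4 and 7]{vdD}. Semialgebraic maps send them to semialgebraic sets and do not raise dimension. In a semialgebraic family, the parameters whose fibre has dimension $e$ form a semialgebraic set, and the part of the family over it has dimension $e$ more than that set. Every semialgebraic set is a finite disjoint union of cylindrical $C^1$ cells. A set of dimension at least $e$ has a coordinate projection to $\R^e$ whose image has interior.

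\begin{lemma}\label{transfer}
Let $E\subset\R^a\times\R^r$ be semialgebraic, with fibres $E_x\subset\R^r$ and $E^y\subset\R^a$, and let $c\ge1$ be an integer.
\begin{itemize}
\item[(i)] Suppose that $\dim E_x\le r-c$ for every $x$. Then $\dim E^y\le a-c$ for almost every $y$. If $\Hd^c(X)=0$, then $X\cap E^y=\emptyset$ for almost every $y$.
\item[(ii)] Suppose that $c\le a$ and $\dim E^y\ge a-c$ for almost every $y$. Then some $c$-dimensional affine subspace meets $E^y$ for a set of $y$ of positive measure.
\end{itemize}
\end{lemma}
\begin{proof}
(i) We have $\dim E\le a+r-c$. Hence the $y$ with $\dim E^y>a-c$ form a set of dimension less than $r$.

Decompose $E$ into $C^1$ cells, with the $x$ coordinates first. Each cell lies over a cell $C\subset\R^a$ and has the form $\{(x,\phi(x,\tau)):x\in C,\ \tau\in(0,1)^e\}$, where $\phi$ is $C^1$ and $e\le r-c$. Cover $X$ by sets of diameters at most $\delta_i\in(0,1)$ with $\sum\delta_i^c$ arbitrarily small. For each $i$, cover $(0,1)^e$ by at most $(2/\delta_i)^e$ cubes of side $\delta_i$. This shows that $\Hd^{c+e}(X\times(0,1)^e)=0$. Since $\phi$ is locally Lipschitz and $c+e\le r$, the set $\phi((X\cap C)\times(0,1)^e)$ is null in $\R^r$.

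(ii) By the last fact above, almost every $E^y$ contains a point with at least $a-c$ rational coordinates. These points fill countably many $c$-dimensional affine subspaces. One of them has the required property.
\end{proof}

\begin{lemma}\label{parity}
Let $\Phi:\R^a\to\R^r$ be a proper polynomial map with nonnegative coordinates, where $1\le r\le a$. Then for almost every $x$ there is $x'\ne x$ with $\Phi(x')=\Phi(x)$.
\end{lemma}
\begin{proof}
The derivative has its maximal rank on an open set of full measure. If that rank is less than $a$, the constant rank theorem gives the claim. Otherwise $r=a$ and $\Phi$ is a local diffeomorphism on this set. By Sard's theorem, $\Phi(x)$ is then a regular value for almost every $x$. A proper map that is not onto has degree zero, so every regular fibre has an even number of points.
\end{proof}

We now describe the autocorrelation by polynomials. Identify a vector with the polynomial having those coefficients, so that $z=x+t^ny$. The data are $|z(\omega)|^2$ for $\omega$ in the set $\Lambda$ of $m$th roots of unity. Put
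\[
Q(h,v)=h(t^{-1})v(t)+h(t)v(t^{-1}).
\]
This form is bilinear, also for complex coefficients. For real coefficients and $\omega\in\Lambda$,
\begin{equation}\label{polar}
|(v+h/2)(\omega)|^2-|(v-h/2)(\omega)|^2=Q(h,v)(\omega).
\end{equation}
In particular, $x+h$ and $x$ give the same data exactly when $Q(h,h)+2Q(h,z)$ vanishes on $\Lambda$. Every ambiguous pair $(x;y)$ therefore belongs to
\[
Z=\{z\in\C^{n+k}:\ Q(h,h)|_\Lambda\text{ and }Q(h,z)|_\Lambda\text{ are linearly dependent for some }h\in\C^n\setminus\{0\}\}.
\]
The key step is that the first $c$ background entries can move any $z$ out of $Z$.

\begin{lemma}\label{finite}
Let $c\ge1$ be as in Theorem \ref{main}. Fix $x$ and $y_c,\dots,y_{k-1}$ arbitrarily. Then $(x;y)\in Z$ for only finitely many $(y_0,\dots,y_{c-1})\in\C^c$.
\end{lemma}
\begin{proof}
Linear dependence means that all $2\times2$ minors vanish. These minors are homogeneous of degree 3 in $h$ and linear in $z$. The projection $\mathbb P^{n-1}(\C)\times\C^{n+k}\to\C^{n+k}$ maps algebraic sets to algebraic sets \cite[Chapter 8]{CLO}. Hence $Z$ is an algebraic set, and it is invariant under scaling.

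Let $W$ be the complex span of $t^n,\dots,t^{n+c-1}$. We claim that $Z\cap W=\{0\}$. Take $0\ne v\in W$ and $0\ne h\in\C^n$, and suppose that $P=\alpha Q(h,h)+\beta Q(h,v)$ vanishes on $\Lambda$. Now $P$ is a polynomial in $t+t^{-1}$ of degree at most $n+c-1\le\lfloor m/2\rfloor$, while $t+t^{-1}$ takes $\lfloor m/2\rfloor+1$ values on $\Lambda$. So $P=0$ identically.

Let $i$ be the least index with $h_i\ne0$, and let $e=\deg v\ge n$. All exponents of $Q(h,h)$ are at most $n-1-i$, and all exponents of $h(t)v(t^{-1})$ are negative. The coefficient of $t^{e-i}$ in $P$ is therefore $\beta h_iv_e$, which forces $\beta=0$. Since $Q(h,h)=2h(t)h(t^{-1})\ne0$, also $\alpha=0$. This proves the claim.

Suppose that $Z\cap(z+W)$ is infinite for some $z$. An infinite complex affine algebraic set is unbounded, so it contains points $z^{(\nu)}$ with $\|z^{(\nu)}\|\to\infty$. A subsequence of $z^{(\nu)}/\|z^{(\nu)}\|$ converges to a unit vector in $Z\cap W$, a contradiction.
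\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The set $E=\{(x,y):x\in A(y)\}$ is semialgebraic. If $c\ge1$, Lemma \ref{finite} gives $\dim E_x\le k-c$ for every $x$. Lemma \ref{transfer}(i) yields (a) and the upper bound on $\dim A(y)$ in (b).

For the lower bound let $1\le c\le n-1$. Let $\Sigma$ be the $n$-dimensional real span of $t^i+t^{-i}$, $0\le i<n$. For $h\in\R^n$ write $h(t^{-1})t^ny(t)=\sum r_it^i$, where $r_i=0$ unless $1\le i<n+k$. Using $t^m=1$ we obtain, on $\Lambda$,
\begin{equation}\label{fold}
Q(h,t^ny)=P_h+\sum_{n\le i\le m/2}\ell_i(h)\,(t^i+t^{-i}).
\end{equation}
Here $P_h\in\Sigma$ is linear in $h$, $\ell_i=r_i+r_{m-i}$ for $i<m/2$, and $\ell_{m/2}=r_{m/2}$ if $m$ is even. The forms with $i\ge n+k$ vanish. The remaining forms $\ell_n,\dots,\ell_{n+c-1}$ are the rows of a $c\times n$ matrix $H=H(y)$, which is linear in $y$.

Call $h$ \emph{regular} if $L_h:\R^n\to\Sigma$, $w\mapsto Q(h,w)$, is invertible. The vector $h^0=t^{n-1}$ is regular, because $Q(h^0,t^i)=t^{n-1-i}+t^{i+1-n}$. At $y^0=t^{c-1}$ we have $\ell_i(h)=h_{n+c-1-i}$. So $H(y^0)$ has rank $c$ and annihilates $h^0$. The vector
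\[
h(y)=\det(HH^{\mathrm T})\,h^0-H^{\mathrm T}\operatorname{adj}(HH^{\mathrm T})Hh^0
\]
lies in $\ker H(y)$, is polynomial in $y$, and is a nonzero multiple of $h^0$ at $y^0$. Thus $\det L_{h(y)}$ is a nonzero polynomial. For almost every $y$, the regular vectors form a nonempty open subset of $\ker H(y)$, a space of dimension at least $n-c$.

For such $h$ put $w(h)=-L_h^{-1}P_h$. By \eqref{polar} and \eqref{fold}, the samples $w(h)\pm h/2$ give the same data. The map $w$ is homogeneous of degree zero. Hence the derivative of $h\mapsto w(h)+h/2$ at $\tau h$ is $\frac12I+\tau^{-1}Dw(h)$, which is injective on $\ker H(y)$ for large $\tau$. So $\dim A(y)\ge n-c$, and Lemma \ref{transfer}(ii) completes (b).

In (c), either $k=0$ or $\lfloor m/2\rfloor+1\le n$. In the first case $x$ and $-x$ give the same data. In the second, apply Lemma \ref{parity} to $x\mapsto(b_0,\dots,b_{\lfloor m/2\rfloor})$. These values determine $b$, and the map is proper by Parseval's identity.

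Finally, \eqref{new} is equivalent to $c\ge s+1$, in which case (a) applies. If $1\le c\le s$, then (b) gives a counterexample. If $c\le0$, then (c) and Fubini's theorem give a single sample that is ambiguous with probability 1.
\end{proof}

Lemma \ref{finite} also applies to backgrounds with finitely many grey levels.

\begin{corollary}\label{levels}
Let $c\ge1$ and fix $x$. Suppose that the $y_l$ are independent and take no value with probability above $1/q$. Then $x$ is ambiguous with probability at most $6\cdot3^{n+c}q^{-c}$.
\end{corollary}
\begin{proof}
Condition on $y_c,\dots,y_{k-1}$. The equations
\[
(Q(h,h)+2Q(h,z))|_\Lambda=0,\qquad\|h\|^2=\alpha,\qquad\alpha\beta=1
\]
are quadratic in the $n+c+2$ real variables $h,y_0,\dots,y_{c-1},\alpha,\beta$. A subset of $\R^a$ defined by quadratic equations has at most $2\cdot3^{a-1}$ connected components \cite{Milnor}. By Lemma \ref{finite}, $(y_0,\dots,y_{c-1})$ is constant on each component. So at most $6\cdot3^{n+c}$ values of this vector make $x$ ambiguous, and each has probability at most $q^{-c}$.
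\end{proof}

\subsection{Arbitrary supports in any dimension}
Let $G=\mathbb Z_{m_1}\times\dots\times\mathbb Z_{m_d}$ have $M$ pixels and let $\K$ be $\R$ or $\C$. The sample $x\in\K^S$ lives on a set $S\subset G$ of $N\ge1$ pixels. The background $y\in\K^B$ lives on $B=G\setminus S$. Both are extended by zero. The data are $|\hat z|^2$, where $z=x+y$ and the hat denotes the unitary discrete Fourier transform. We index frequencies by $G$ and define $A(y)\subset\K^S$ as before.

Let $T$ be a set of frequencies, with $T=-T$ if $\K=\R$. Put
\[
U(T)=\{f\in\K^G:\operatorname{supp}\hat f\subset T\},\qquad V(T)=U(T)\cap\K^S.
\]
Let $\nu(T)$ count the intensities on $T$ without repetition. Thus $\nu(T)=|T|$ if $\K=\C$, and $\nu(T)$ is the number of classes $\{\xi,-\xi\}$ in $T$ if $\K=\R$. Define
\[
c(S)=\min\{\nu(T)-\dim V(T):\ V(T)\ne0\}.
\]

\begin{theorem}\label{general}
Let $y$ be Gaussian.
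\begin{itemize}
\item[(a)] If $c(S)\ge1$ and $X\subset\K^S$ satisfies $\Hd^{c(S)}(X)=0$, then $X\cap A(y)=\emptyset$ with probability 1.
\item[(b)] If $c(S)\le0$, then for every $y$ almost every $x$ is ambiguous.
\item[(c)] If $M>2N$, then $c(S)\ge1$. Conversely, $c(S)\ge1$ implies $M>2N$ for $\K=\C$, and $M\ge2N+2-2^d$ for $\K=\R$.
\end{itemize}
\end{theorem}

The idea is to parametrize an ambiguity by its changes of Fourier phase. Together with $x$, these changes determine the competing sample.

\begin{proof}
(a) Fix $x$. Suppose that $x-h$ gives the same data, where $0\ne h\in\K^S$, and let $T=\operatorname{supp}\hat h$. The equality $|\hat z|=|\hat z-\hat h|$ says that $\re(\hat z/\hat h)=1/2$ on $T$. Hence
\begin{equation}\label{cayley}
\hat z=(\tfrac12+j\lambda)\hat h\quad\text{on }T
\end{equation}
for a function $\lambda:T\to\R$, which is odd if $\K=\R$. Write $U=U(T)$ and $V=V(T)$. For both fields, the space of such functions $\lambda$ has dimension $\dim U-\nu(T)$.

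Use the real inner product on $\K^G$, and let $P_U,P_V$ be the orthogonal projections. The Fourier multiplier $j\lambda$ defines a skew-adjoint operator $J_\lambda$ on $U$, and \eqref{cayley} reads $P_Uz=(\frac12+J_\lambda)h$. Since $h\in V\subset U$ and $y\perp V$,
\[
P_Vx=(\tfrac12+P_VJ_\lambda)h .
\]
The operator on the right is invertible on $V$ for every $\lambda$, because $\langle(\frac12+P_VJ_\lambda)g,g\rangle=\frac12\|g\|^2$ for $g\in V$. Therefore
\[
P_Uy=(\tfrac12+J_\lambda)\big((\tfrac12+P_VJ_\lambda)|_V\big)^{-1}P_Vx-P_Ux .
\]
For fixed $x$ and $T$, the right side is a rational function of $\lambda$. So $P_Uy$ lies in a semialgebraic set of dimension at most $\dim U-\nu(T)$.

A vector of $U$ is orthogonal to $P_U\K^B$ exactly when it vanishes on $B$, that is, when it lies in $V$. Thus $y\mapsto P_Uy$ has rank $\dim U-\dim V$. The backgrounds in question consequently have codimension at least $\nu(T)-\dim V\ge c(S)$ in $\K^B$. There are finitely many $T$, and $x$ was arbitrary. Lemma \ref{transfer}(i) gives (a).

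(b) Choose $T$ with $1\le\nu(T)\le\dim V(T)$. On each coset of $V(T)$ in $\K^S$, the intensities outside $T$ are constant. Those on $T$ form a proper polynomial map to $\R^{\nu(T)}$. Apply Lemma \ref{parity} on each coset and then Fubini's theorem.

(c) Let $P_S$ be the projection onto $\K^S$. The operator $P_SP_{U(T)}P_S$ is positive semidefinite and fixes $V(T)$. Every diagonal entry of $P_{U(T)}$ equals $|T|/M$. Taking traces gives $\dim_\K V(T)\le N|T|/M$. If $M>2N$ and $T\ne\emptyset$, this is less than $|T|/2$, so $\dim V(T)<\nu(T)$ for both fields. For the converse take $T=G$, and note that $\nu(G)\le(M+2^d)/2$ in the real case.
\end{proof}

\subsection{Rectangular samples}
For rectangles the exponent has a closed form. It is optimal when the margins are narrower than the sample.

\begin{theorem}\label{box}
Let $S=\prod_i\{0,\dots,n_i-1\}$ and $m_i=n_i+k_i$, where $n_i\ge2$ and $k_i\ge1$. Put
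\[
\kappa=\prod_i(k_i+1),\qquad c=\min\{M-2N,\ \kappa-2\}.
\]
\begin{itemize}
\item[(a)] We have $c(S)=c$ for $\K=\C$, and $c(S)\ge c/2$ for $\K=\R$.
\item[(b)] Let $\K=\C$, $c\ge1$ and $k_i<n_i$ for all $i$. Then some real affine subspace of dimension $c$ meets $A(y)$ with positive probability for a Gaussian $y$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $\K=\C$, and identify arrays with polynomials modulo $t_i^{m_i}-1$. The choice $T=G$ gives $c(S)\le M-2N$. Next take, in each variable, a polynomial of degree $n_i-1$ whose roots are distinct $m_i$th roots of unity. Their product $g$ lies in $\C^S$, and $T_0=\operatorname{supp}\hat g$ is a product of sets of sizes $k_i+1$. Hence $c(S)\le\kappa-2$.

For the lower bound suppose that $V(T)\ne0$. The complex dimension of a space of polynomials equals the number of its lexicographic leading exponents. Let $E$ be the set of leading exponents of $V(T)$. Let $E^+$ consist of all $\beta\in\prod_i\{0,\dots,m_i-1\}$ with $\beta\ge\alpha$ coordinatewise for some $\alpha\in E$. Multiplication by $t^{\beta-\alpha}$ preserves $U(T)$, and reduction modulo $t_i^{m_i}-1$ only lowers exponents. So every $\beta\in E^+$ is a leading exponent of $U(T)$, and $|T|\ge|E^+|$.

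Put $D=E^+\cap S\supset E$. An exponent $\beta$ belongs to $E^+$ exactly when $(\min(\beta_i,n_i-1))_i$ belongs to $D$. Therefore
\[
|T|-\dim V(T)\ge|E^+|-2|D|=\sum_{\alpha\in D}(\theta(\alpha)-2),\qquad\theta(\alpha)=\prod_{i:\,\alpha_i=n_i-1}(k_i+1),
\]
and $\sum_{\alpha\in S}\theta(\alpha)=M$.

For $J\subset\{1,\dots,d\}$ let $C_J$ be the set of $\alpha\in S$ with $\alpha_i=n_i-1$ exactly for $i\in J$. Let $f_J=|D\cap C_J|/|C_J|$. Raising the coordinates in $J$ to their maximum maps $C_\emptyset$ onto $C_J$ with fibres of equal size, and it keeps points of $D$ in $D$. Hence $f_J\ge f_\emptyset$. The top corner of $S$ lies in $D$, and $\theta\ge2$ outside $C_\emptyset$. It follows that
\[
\sum_{\alpha\in D}(\theta(\alpha)-2)\ge f_\emptyset(M-2N)+(1-f_\emptyset)(\kappa-2)\ge c .
\]
For $\K=\R$ we have $\nu(T)\ge|T|/2$, and $V(T)$ has half the dimension of its complex counterpart. This proves (a).

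(b) \emph{Case 1: $c=\kappa-2$.} Since $k_i+1\le n_i$, interpolation in each variable shows that the affine map $x\mapsto(\hat z/\hat g)|_{T_0}$ is onto $\C^{T_0}$ for every $y$. Consider the vectors $a(\frac12+j\lambda)$, with $0\ne a\in\C$ and $\lambda\in\R^{T_0}$ nonconstant. The entries of such a vector determine a line in the plane, and the line determines $a$. So these vectors form a set of dimension $\kappa+2$, which has codimension $c$. If $x$ maps to one of them, then $x-ag$ gives the same data as $x$. Thus $\dim A(y)\ge2N-c$, and Lemma \ref{transfer}(ii) applies.

\emph{Case 2: $c=M-2N$.} Since $1\le c<\kappa\le N$, we have $2N<M<3N$. We construct an ambiguous pair that persists when $y$ is perturbed. For $f\in\C^G$ put
\[
R_f=\{\re(\overline{\hat f}\,\hat u):u\in\C^S\}\subset\R^G .
\]
For a frequency set $I$ let $\rho(I)=\max_{h\in\C^S}\dim(R_h|_I)$. Almost every $h$ attains all these maxima and has a nowhere vanishing transform. Fix such an $h$.

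The unit impulse at $0$ gives $\rho(G)\ge|S\cup(-S)|$. Since $|S\cap(-S)|=\prod(n_i-k_i)\le N^2/M<N/2$, we obtain $\rho(G)>3N/2>M/2$. Choose $I_0$ with $\rho(I_0)=|I_0|=\rho(G)$. Modulations preserve $\C^S$, so $\rho$ is translation invariant. Averaging over translations gives, for every $I$,
\[
\rho(I)\ge\max_\xi|I\cap(I_0+\xi)|\ge|I|\,|I_0|/M\ge|I|/2 .
\]
The Rado--Horn theorem \cite{Horn,Rado} states that a finite family of vectors splits into two independent families if every subfamily $I$ has rank at least $|I|/2$. Apply it to the coordinate functionals on $R_h$. We get a partition $G=I_1\cup I_2$ with $R_h|_{I_1}=\R^{I_1}$ and $R_h|_{I_2}=\R^{I_2}$.

For $\lambda\in\R^G$ define $z^\pm$ by $\hat z^\pm=(j\lambda\pm\frac12)\hat h$. We claim that some $\lambda$ satisfies both
\begin{equation}\label{two}
R_h+\lambda R_h=\R^G\qquad\text{and}\qquad\dim R_{z^-}=2N .
\end{equation}
Each is a maximal rank condition on a matrix that is polynomial in $\lambda$, so it suffices to satisfy them separately. The indicator of $I_2$ satisfies the first. For the second, note that $R_z$ is the range of the derivative of the data with respect to $x$. Its maximal dimension is $2N$. Otherwise the constant rank theorem would make almost every pair $(x,y)$ ambiguous, contrary to Theorem \ref{general}(a). Choose $f$ with $\dim R_f=2N$ and with $\re(\hat f/\hat h)$ nowhere zero. Then $\hat f=\psi\,(j\lambda-\frac12)\hat h$ for real functions $\lambda,\psi$ with $\psi$ nowhere zero, and $R_f=\psi R_{z^-}$. This proves the claim.

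Fix $\lambda$ as in \eqref{two}. The arrays $z^\pm$ differ by $h$ and have equal intensities. Write $z^\pm=x^\pm+y^0$ with $x^\pm\in\C^S$ and $y^0\in\C^B$. Then $(x^+,x^-,y^0)$ is a zero of
\[
\Psi(x,x',y)=|\hat x+\hat y|^2-|\hat x'+\hat y|^2=2\re\Big(\overline{(\hat x-\hat x')}\,\big(\tfrac{\hat x+\hat x'}2+\hat y\big)\Big).
\]
At this point, variations of $x+x'$ contribute $R_h$ to the range of the derivative, and variations of $x-x'$ contribute $\lambda R_h$. By \eqref{two}, the derivative in $(x,x')$ is onto and the derivative in $x'$ is injective. So there is a real subspace $X_0\subset\C^S$ of dimension $M-2N=c$ such that the derivative is invertible on $X_0\times\C^S$. By the implicit function theorem, $x^++X_0$ meets $A(y)$ for all $y$ near $y^0$.
\end{proof}

\noindent\textit{Remark}: Several ingredients come from earlier work. The midpoint identity \eqref{polar} is used for affine measurements in \cite{GSWX}, and the rows of $H(y)$ are the linear equations of \cite{YW}. Counting the dimension of ambiguous configurations by means of relative phases goes back to \cite{BCE}, where the measurement vectors are generic. The trace estimate is of the type used for uncertainty principles \cite{DS}, and the count of leading exponents is the footprint bound of coding theory \cite{GH}. For $k=1$ and $m\ge2n$ the data give the full autocorrelation. The single-sample case of Theorem \ref{main} then strengthens, for real signals, the endpoint theorem of \cite{XYC,BP} from almost every sample to every sample. Low-dimensional priors in generic position are studied in \cite{BDES}, with competitors restricted to the prior. Here the family is arbitrary and the competitors are unrestricted.

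\section{Algorithm for phase retrieval with background information}
We return to the one-dimensional problem \eqref{model}. Yuan and Wang minimize
\[
f(u)=\frac1{2m}\sum_{i=0}^{m-1}\big(|F_i^*u|-\sqrt{b_i}\big)^2\quad\text{over}\quad\Omega=\{u\in\R^{n+k}:u_{n+l}=y_l,\ 0\le l<k\}
\]
by projected gradient steps. With unit step size this is the iteration $u\mapsto P_\Omega(u-\nabla f(u))$. For $p=0$ and under \eqref{old}, they show that a point of $\Omega$ where their generalized gradient vanishes is almost surely the true signal. A stronger statement holds down to the new threshold.

\begin{theorem}\label{alg}
Let $k\ge\max(n-p,1)$, fix $x\in\R^n$ and let $y$ be Gaussian. With probability 1 there is $\gamma>0$ such that $f(u)\ge\gamma\|u-z\|^2$ for all $u\in\Omega$, and the iteration converges linearly to $z$ from a neighbourhood of $z$ in $\Omega$.
\end{theorem}
\begin{proof}
With probability 1, $z\notin Z$ by Lemma \ref{finite}, and $z(\omega)\ne0$ for all $\omega\in\Lambda$. Then $z$ is the only zero of $f$ on $\Omega$, and $f$ is smooth near $z$. The Hessian of $f|_\Omega$ at $z$ is the quadratic form
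\[
h\mapsto\frac1m\sum_{\omega\in\Lambda}\frac{Q(h,z)(\omega)^2}{4|z(\omega)|^2}.
\]
It is positive definite because $z\notin Z$, and it is at most $\|h\|^2$ by Parseval's identity. So the derivative of the iteration at $z$ is symmetric with eigenvalues in $[0,1)$, which gives local linear convergence.

The ratio $f(u)/\|u-z\|^2$ is bounded away from zero near $z$ by the Hessian. It is bounded away from zero near infinity because $f(u)\ge\frac12(\|u\|-\|z\|)^2$. On the compact region in between, it is continuous and positive.
\end{proof}

For $p=0$, the squared norm of the generalized gradient in \cite{YW} equals $2f$. Their statement on stationary points therefore holds for all $k\ge n$. The constant $\gamma$ depends on $x$ and $y$, and we do not claim global convergence.

\section{Numerical Examples}
All values in this section are computed from the formulas above.

\subsection{A small instance}
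Let $n=2$, $k=1$ and $m=4$, so that $c=1$. The data are equivalent to the three numbers
\[
x_0^2+x_1^2+y_0^2,\qquad x_1(x_0+y_0),\qquad x_0y_0 .
\]
For $y_0\ne0$ this gives $A(y)=\{(-y_0,x_1):x_1\ne0\}$, which has dimension $n-c=1$. A fixed sample is ambiguous for at most one nonzero $y_0$. The line $x_1=1$, of dimension $c$, contains an ambiguous sample for every $y_0$.

\subsection{The required length of the background}
Table \ref{tab} compares the margins for real samples with $p=0$. By Theorems \ref{main} and \ref{general}, no entry in the last column can be reduced.

\begin{table}[h]
\centering
\caption{Margin $k$ per axis that gives uniqueness with probability 1 for every fixed sample.}\label{tab}
\begin{tabular}{ccc}
\hline
Sample size & Bound \eqref{old} or \eqref{oldd} & Exact value\\
\hline
$100$ & $298$ & $100$\\
$512\times512$ & $742$ & $213$\\
$64\times64\times64$ & $74$ & $17$\\
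\hline
\end{tabular}
\end{table}

With margin $256$, Theorem \ref{box} gives $c(S)\ge32768$ for real $512\times512$ images. One Gaussian background then almost surely determines all images that use fewer than one eighth of the coefficients in a fixed basis. In one dimension, take $k\ge n/4$, $m\ge5n/2$ and a background drawn uniformly from $256$ levels. Then $c\ge n/4$, and Corollary \ref{levels} bounds the failure probability for each sample by $6(243/256)^{n/4}$.

\section{Conclusion}
In one dimension, the integer $c=\min\{k,\lfloor m/2\rfloor-n+1\}$ governs uniqueness with a Gaussian background. A single sample needs $c\ge1$, an $s$-dimensional family with $s<n$ needs $c\ge s+1$, and the set of all samples needs the condition $c\ge n$ of Yuan and Wang. On any support in any dimension, a background with more pixels than the sample determines every fixed sample with probability 1.

Two questions remain open here. The first is the exact trade-off between background and zero padding in dimension $d\ge2$. The second is whether an efficient algorithm can recover an arbitrary sample exactly at the threshold.

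\end{document}
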